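# A Lower Bound for Unit-by-Unit Decomposition Training of Perceptrons Started From an Extreme Learning Machine

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study decomposition methods for logistic perceptrons with one hidden layer. These methods draw the input weights at random in $[-1/2,1/2]$ and fit the output weights, which gives an extreme learning machine (ELM). They then alternate further output fits with updates of single hidden units. We show that the first fit can freeze the hidden layer. Let $T$ be the number of samples divided by the regularization parameter of the output weights. Suppose that the input dimension is fixed, $T$ is large, and the inputs are spread over a cube. Suppose also that the targets carry a small Gaussian perturbation and that the width lies between a power of $\log T$ and a small power of $T$. Then, with high probability, the first $T^a$ steps reduce the regularized error of the ELM by a fraction of at most $T^{-a}$, where $a>0$ depends only on the dimension. This holds for every order of the units and every inner solver, including global ones. The main step is a proof that all the output weights of the ELM are polynomially large in $T$. In a one-dimensional example, the error stays above a power of $1/\log T$ during these steps, although a single unit attains an error polynomially small in $T$.**

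***Index Terms*—Decomposition techniques, extreme learning machine, iteration complexity, lower bounds, multilayer perceptrons.**

## I. Introduction

The error function of a perceptron with a linear output unit is quadratic in the output weights. The extreme learning machine (ELM) [1] optimizes only these weights and leaves the input weights at random values.

Grippo, Manno, and Sciandrone [2] made this computation the first step of a convergent method. Their Algorithm DEC goes on to update the hidden units one at a time, refitting the output layer once per cycle. They proved that its limit points are stationary, and in their experiments a few cycles improved considerably on the ELM. We ask whether the convergence result can be strengthened to a guarantee that a few cycles suffice.

Earlier results do not answer this question. Rates derived from the Kurdyka–Łojasiewicz inequality [3] are asymptotic and have instance-dependent constants. The worst-case analyses of cyclic block methods in [4] and [5] concern prescribed update rules on specially chosen convex functions. Alternation can be slower than variable projection in separable least squares [6], [7], but this comparison is local and does not restrict a global inner solver.

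The closest evidence is numerical. Palagi and Seccia [8], who extended [2] to deep networks, report that solving accurately for the last layer at an early stage seemed to give worse results.

Two other lines of work are related to our argument. First, random feature matrices with analytic activations have rapidly decaying singular values [9], [10], and approximation by random features may require large coefficients [11]. These results do not bound the *smallest* output weight from below. We need such a bound, since one unit with a small output weight is free to move anywhere. Second, gradient methods move the hidden units little in the lazy regime [12] and on certain ReLU problems [13]. Those results depend on the gradient dynamics.

We prove a lower bound that depends only on the first step and on the block structure. It holds in fixed dimension, from the random starting point used in [2], for well-spread inputs and a range of widths. The targets may be any bounded values followed by a small perturbation, as in smoothed analysis [14]. With the regularization parameters of [2], the number of cycles needed to reduce the ELM error by any fixed percentage grows at least as a power of the sample size. To our knowledge, no lower bound of this kind was known.

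Section II fixes the notation. Section III defines the class of algorithms and states the lower bound, which Section IV derives from three properties of the network. Section V gives two examples, and Section VI discusses the scope of the result. The three properties are proved in Appendixes A–C.

## II. Notation and Preliminary Background

Fix $d\ge1$ and set $n=d+1$, $Z=[-1,1]^d$, and $W=[-1/2,1/2]^n$. The training pairs are $(z^p,y^p)\in Z\times\mathbb R$, for $p=1,\dots,P$. A hidden unit has parameters $v=(\theta,\omega)\in\mathbb R\times\mathbb R^d$. With $g(t)=1/(1+e^{-t})$ and $w_j=(\theta_j,\omega_j)$, the network output is

$$\phi(z;\lambda,w)=\sum_{j=1}^N\lambda_j\,g(\omega_j^\top z-\theta_j).$$

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|f\|_X$ for the supremum norm on $X$. For a function $f$ on $Z$, let $[f]=P^{-1/2}(f(z^p))_p$, and similarly let $y=P^{-1/2}(y^p)_p$. Put $h(v)=[g(\omega^\top z-\theta)]$, and let $H=H(w)$ have columns $h(w_j)$. The error function of [2], divided by $P$, is

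$$E(\lambda,w)=\tfrac12\|H\lambda-y\|^2+\tfrac\mu2\|\lambda\|^2+\tfrac\nu2\|w\|^2,\qquad \mu=\frac{\tau_\lambda}{P},\quad \nu=\frac{\tau_w}{P},$$

where $\tau_\lambda,\tau_w>0$. We set

$$T=P/\tau_\lambda,\qquad L=\log T,\qquad D=\lceil L^2\rceil .$$

Let $G=H^\top H+\mu I$ and $A=(HH^\top+\mu I)^{-1}$. Denote by $\alpha_j(w)$ the $j$th column of $AH=HG^{-1}$. The minimizer of $E(\cdot,w)$ has components

$$\lambda_j^*(w)=\alpha_j(w)^\top y.$$

We write the minimum value as $F(w)=F_0(w)+\frac\nu2\|w\|^2$, where $F_0=\frac12(\|y\|^2-y^\top H\lambda^*)$. The ELM associated with $w^0$ is the network $(\lambda^*(w^0),w^0)$, and its error is $F(w^0)$.

The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The *tube* is the set of complex vectors whose imaginary parts are at most $b=1/n$ in absolute value. A function is called holomorphic on the tube if it is holomorphic in a neighborhood of it. Transposes are never conjugated. Since $|g|,|g'|\le1$ for $|\operatorname{Im}t|\le1$, the function $h$ and its first partial derivatives have norm at most one on the tube.

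Let $\mathcal P_\ell$ be the space of polynomials of degree at most $\ell$ in each variable, and let $X$ be $Z$ or $W$. We use two classical facts, obtained by applying the univariate Chebyshev coefficient bound [15] and Markov's inequality [16] in each variable.

1. If $f$ is holomorphic on the tube and $|f|\le M$ there, then some $q\in\mathcal P_\ell$ satisfies $\|f-q\|_X\le CMe^{-c\ell}$. The polynomial is real if $f$ is real on $X$. For $M\le T^3$, $\ell=D$, and large $T$, the error is at most $T^{-10}$.
2. Every $q\in\mathcal P_D$ satisfies $\|\partial_iq\|_X\le2D^2\|q\|_X$.

Suppose that a finite set $S\subset X$ meets every axis-parallel subcube of side $L^{-5}$. For large $T$, the second fact gives $\|q\|_X\le2\max_S|q|$ for $q\in\mathcal P_D$. Hence

$$\|f\|_X\le2\max_S|f|+3T^{-10}\tag{1}$$

for every holomorphic $f$ bounded by $T^3$ on the tube. Applying unit linear functionals extends (1) to vector-valued functions.

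## III. Algorithm Model and Lower Bound

Our assumptions involve a size parameter $Q$.

*Condition 1:* We have $L^{5d+7}\le N\le Q$ and $\nu\le1$. The vectors $w_1^0,\dots,w_N^0$ are independent and uniform in $W$. ■

*Condition 2:* Every axis-parallel subcube of $Z$ of side $L^{-5}$ contains at least $P/Q$ inputs. ■

*Condition 3:* The vector $y$ is Gaussian and independent of $w^0$, with $\mathbb E\|y\|^2\le Q^2$. For every real $q\in\mathcal P_D$, the standard deviation of $[q]^\top y$ is at least $\|[q]\|/Q$. ■

The distribution of $w^0$ is the one used in [2]. For large $T$, Condition 3 holds for any $\bar y$ with $\|\bar y\|\le Q/2$ if we set

$$y=\bar y+\xi/Q,\tag{2}$$

where $\xi$ is a standard Gaussian vector in the real space $[\mathcal P_D]$. It also holds if we instead add independent label noise of standard deviation $\sigma\in[\sqrt P/Q,1]$. Some assumption on the targets is necessary, since $y=0$ gives $\lambda^*=0$.

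By Condition 2, for any function $f$, each subcube of side $L^{-5}$ contains an input at which $|f|\le\sqrt Q\,\|[f]\|$. For the functions covered by (1), it follows that

$$\|f\|_Z\le2\sqrt Q\,\|[f]\|+3T^{-10}.\tag{3}$$

For $f\in\mathcal P_D$, this holds without the last term.

We call $\lambda$ a *refit* at $w$ if $\|\nabla_\lambda E(\lambda,w)\|\le\mu Q$. Since $G\succeq\mu I$, a refit satisfies

$$\|\lambda-\lambda^*\|\le Q,\qquad \|H(\lambda-\lambda^*)\|^2\le2\big(E(\lambda,w)-F(w)\big)\le\mu Q^2.\tag{4}$$

**Algorithm 1: Unit-by-Unit Decomposition Model (UDM)**

> **Initialization:** let $\lambda^0$ be a refit at $w^0$.
>
> **For** $k=0,1,\dots$, obtain $(\lambda^{k+1},w^{k+1})$ by either of the following steps.
>
> **Step A:** keep the input weights and replace the output weights by a refit.
>
> **Step B:** choose one index $j$ and change the pair $(\lambda_j,w_j)$ in any way.
>
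> Every iterate must satisfy $\|H(w^k)\lambda^k-y\|\le\|y\|+Q$.

The model places no limit on the order of the steps, their length, or the work spent in choosing them. It also admits nonmonotone methods. In the regime of Proposition 1 below, monotone methods satisfy the last requirement automatically, because (4) gives $2E(\lambda^0,w^0)\le\|y\|^2+Nn+1$.

In particular, Algorithm DEC generates a run of UDM, whatever its inner solver, if its output minimizations are exact. It also does so with the tolerances stated in [2] when $\tau_\lambda\ge1/Q$. Indeed, those tolerances give $\|\nabla_\lambda E\|\le1/P\le\mu Q$ in our normalization.

*Proposition 1:* For every $d$, there exist positive constants $a$, $a_0$, and $T_0$ with the following property. Suppose that $T\ge T_0$, $Q\le T^{a_0}$, and Conditions 1–3 hold. Then, with probability at least $1-1/Q$ over $(w^0,y)$, every run of UDM satisfies the following assertions for all $k\le T^a$.

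1. We have $\|w^k-w^0\|_\infty\le T^{-a}$ and $\min_j|\lambda_j^k|\ge T^a$.
2. We have $E(\lambda^k,w^k)\ge(1-T^{-a})F(w^0)$.
3. If $\lambda^k$ is a refit at $w^k$, then $\|\phi(\cdot;\lambda^k,w^k)-\phi(\cdot;\lambda^*(w^0),w^0)\|_Z\le T^{-a}$.
4. Every stationary point $(\bar\lambda,\bar w)$ of $E$ satisfies $\|\bar w-w^k\|_\infty\ge Q^{-23}$. ■

Assertion 3) says that the refitted networks reproduce the ELM at test inputs too. Assertion 4) shows that the lack of progress is not due to arrival at a stationary point.

The hypotheses of Proposition 1 remain in force in Section IV and in the appendixes. We choose $a_0$ after all other exponents, and $T_0$ last. Thus any fixed multiple of a power of $Q$ can be bounded by any previously fixed positive power of $T$. Moreover, $L$ and $Q$ exceed any required constant.

## IV. Freezing of the Hidden Layer

The first property is that the least-squares solution changes slowly near a random point, despite the ill-conditioning of $G$. Call a scalar or vector function $R(w)$ *tame* if $(\det G)^2R$ extends holomorphically to the tube, with norm at most $\exp(Q^3)$.

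*Proposition 2:* Let $R$ be a fixed tame function. With probability at least $1-Q^{-4}$, every real $w$ with $\|w-w^0\|_\infty\le Q^{-21}$ satisfies

$$\|R(w)-R(w^0)\|\le Q^{21}\|w-w^0\|_\infty\big(\|R(w^0)\|+T^{-2}\big).\tag{5}$$

■

On the tube, $|\det G|$ and $\|\operatorname{adj}G\|$ are at most $(N+1)^N$. Hence each $\alpha_j$ is tame. For fixed $y$ with $\|y\|\le Q^2$, so are

$$\lambda_1^*,\dots,\lambda_N^*,\qquad H\lambda^*,\qquad F_0,\qquad R_1=\frac{\partial F/\partial\theta_1}{\theta_1+2\mathrm i}.\tag{6}$$

For the last function, we use

$$\frac{\partial F}{\partial\theta_1}=\lambda_1^*\,\partial_\theta h(w_1)^\top(H\lambda^*-y)+\nu\theta_1.\tag{7}$$

The denominator of $R_1$ serves only to bound the term $\nu\theta_1$.

The second property is the central one: every output weight is highly sensitive to the targets.

*Proposition 3:* There exists $\gamma\in(0,1/4)$, depending only on $d$, such that $\min_j\|\alpha_j(w^0)\|\ge T^\gamma$ with probability at least $1-2Q^{-3}$. ■

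The third property is that no multiple of a distant unit can imitate a given unit.

*Proposition 4:* Let $v=(\theta,\omega)$ satisfy $\|v\|_\infty\le1$ and $\|\omega\|\ge Q^{-4}$. Let $v'\in\mathbb R^n$ and $s\in\mathbb R$, and put $\varepsilon=\|h(v)-s\,h(v')\|$. If $\varepsilon\le Q^{-10}$, then

$$\|v'-v\|_\infty+|s-1|\le Q^{10}\varepsilon .$$

■

Propositions 2, 3, and 4 are proved in Appendixes A, B, and C, respectively.

*Proof of Proposition 1:* First fix $w^0$ in the event of Proposition 3. At this point, define

$$\psi=\mu A\,\partial_\theta h(w_1^0)=(I-HG^{-1}H^\top)\,\partial_\theta h(w_1^0).$$

Since $A\succeq I/(N+1)$, we have $\|\psi\|\ge c/(TQ)$.

Each vector $e\in\{\alpha_1,\dots,\alpha_N,\psi\}$ has the form $[f]$, where $f$ is a real combination of the units and one derivative of a unit. As $\|G^{-1}\|\le T$, this function is bounded by $T^3$ on the tube. Thus $e$ lies within $T^{-10}$ of $[\mathcal P_D]$. By Condition 3, the standard deviation of $e^\top y$ is at least

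$$(\|e\|-T^{-10})/Q-QT^{-10}\ge\|e\|/(2Q).$$

Put $B=T^\gamma Q^{-5}$. The bound on the Gaussian density gives

$$\min_j|\lambda_j^*(w^0)|\ge B\tag{8}$$

outside an event of probability at most $2NQ^{-4}$.

Since $y-H\lambda^*=\mu Ay$, the derivative (7) equals $\nu\theta_1^0-(\alpha_1^\top y)(\psi^\top y)$. The product of the standard deviations of the two factors is at least $2/T$. Write both factors as affine functions of one standard Gaussian vector. Take a direction bisecting their coefficient vectors, after changing the sign of one if the angle is obtuse. Along this direction, (7) is a quadratic whose leading coefficient has modulus at least $1/T$. Such a quadratic has modulus below $T^{-2}$ on a set of length at most $4T^{-1/2}$. Conditioning on the orthogonal directions, we obtain

$$|\partial F(w^0)/\partial\theta_1|\ge T^{-2}\tag{9}$$

outside an event of probability at most $CT^{-1/2}$.

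We now require the following events together:

- the event of Proposition 3, and inequalities (8) and (9);
- $\|y\|\le Q^2$, which fails with probability at most $Q^{-2}$;
- $\min_j\|\omega_j^0\|\ge2Q^{-4}$, which fails with probability at most $4NQ^{-4}$;
- inequality (5) for the $N+3$ functions in (6), obtained by conditioning on $y$.

The total failure probability is at most $CQ^{-2}\le1/Q$. The rest of the proof is deterministic.

Let $\mathcal B=\{w:\|w-w^0\|_\infty\le Q^{-22}\}$. By (4), (5), and (8), every refit at a point of $\mathcal B$ has $\min_j|\lambda_j|\ge B/2$. Moreover, all units of a point of $\mathcal B$ satisfy the hypothesis on $v$ in Proposition 4.

Consider a Step B from a point with $w\in\mathcal B$ and $|\lambda_j|\ge B/4$. The residuals before and after the step have norm at most $Q^3$. Subtracting them gives

$$\big\|h(w_j)-(\lambda_j'/\lambda_j)\,h(w_j')\big\|\le8Q^3/B.$$

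Set $a=\gamma/8$. Proposition 4 yields

$$\|w_j'-w_j\|_\infty+|\lambda_j'/\lambda_j-1|\le8Q^{18}T^{-\gamma}\le T^{-4a}.$$

By induction, for all $k\le T^a$,

$$\|w^k-w^0\|_\infty\le kT^{-4a}\le T^{-3a}\le\tfrac12Q^{-22},\qquad \min_j|\lambda_j^k|\ge(1-T^{-4a})^k\,\frac B2\ge\frac B4 .\tag{10}$$

This proves assertion 1).

By (8), we have $F_0(w^0)\ge\mu B^2/2\ge T^{-2}$. Hence (5) gives

$$F_0(w^k)\ge(1-2Q^{21}T^{-3a})F_0(w^0).$$

Also, (10) and $\|w^0\|\ge Q^{-4}$ imply $\|w^k\|^2\ge(1-T^{-a})\|w^0\|^2$. Since $E(\lambda^k,w^k)\ge F(w^k)$, assertion 2) follows.

For assertion 3), let $f$ be the difference of the two network outputs. From (4), (5), and $\|H\lambda^*\|\le\|y\|$, we get

$$\|[f]\|\le QT^{-1/2}+Q^{21}T^{-3a}(Q^2+1)\le T^{-2a}.$$

Since $\|\lambda^*\|\le\sqrt T\|y\|$, the function $f$ is bounded by $T^3$ on the tube. The assertion follows from (3).

Finally, (9) gives $|R_1(w^0)|\ge T^{-2}/3$. By (5), we have $|R_1(w)-R_1(w^0)|\le4Q^{-1}|R_1(w^0)|$ on $\mathcal B$, so $\nabla F$ has no zero there. A stationary point of $E$ satisfies $\bar\lambda=\lambda^*(\bar w)$ and $\nabla F(\bar w)=0$. Therefore $\bar w\notin\mathcal B$, and (10) proves assertion 4). ■

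## V. Examples

### A. A Threshold on the Line

Let $d=1$ and $z^p=-1+(2p-1)/P$. Take the parameters of [2], namely $\tau_\lambda=10^{-3}$ and $\tau_w=10^{-2}/(nN)$, so that $T=1000P$. We may assume $a_0\le1/3$. Set $Q=T^{a_0}$ and choose any width with $L^{12}\le N\le Q$. Let $\chi$ be the indicator of $z>0$, and define $y$ by (2) with $\bar y=[\chi]$. Conditions 1–3 hold for large $P$.

*Proposition 5:* In this example, with probability tending to one as $P\to\infty$, every run of UDM satisfies

$$E(\lambda^k,w^k)\ge c(\log P)^{-7}\qquad\text{for all }k\le P^a .$$

On the same event, $E\le CP^{-a_0}$ at the point

$$\lambda=(1,0,\dots,0),\qquad w_1=(0,P^{1/3}),\qquad w_j=w_j^0\quad(j\ge2).\tag{11}$$

*Proof:* With probability at least $1-(D+1)/Q$, we have $\|y-\bar y\|^2\le1/Q$. Let $f$ be the output of the ELM, so that $\|[f]\|\le\|y\|\le2$.

Every subinterval of length $L^{-5}$ contains at least $P/(3L^5)$ inputs. Hence (3), with $3L^5$ in place of $Q$, gives $\|f\|_Z\le CL^{5/2}$. The polynomial of degree $D$ that approximates $f$ then has derivative at most $CL^{13/2}$ in modulus. For large $P$, the oscillation of $f$ on $|z|\le L^{-7}$ is therefore at most $1/3$.

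It follows that $|f-\chi|\ge1/3$ throughout one half of this interval, so $\|[f]-\bar y\|^2\ge cL^{-7}$. As $1/Q=o(L^{-7})$, we obtain $F(w^0)\ge cL^{-7}$. Proposition 1 gives the first claim.

At (11), we have

$$\|h(w_1)-\bar y\|^2\le P^{-1}\sum_p\exp(-2P^{1/3}|z^p|)\le CP^{-1/3}.$$

The regularization terms are also at most $CP^{-1/3}$. Thus $E\le C/Q$. ■

The example also shows that neither the first step nor the block structure can be dropped from Proposition 1. The point (11) differs from $(0,w^0)$ only in $(\lambda_1,w_1)$. If the initial fit is skipped, one global minimization over this pair therefore reaches error $CP^{-a_0}$. Likewise, (11) differs from the ELM only in $(\lambda,w_1)$, so one global minimization over this larger block reaches the same error.

### B. Small Regularization

Fix $d$ and $\kappa\ge1$. Consider $P\le N^\kappa$ inputs that meet every subcube of $Z$ of side $N^{-5/(5d+7)}$. Take any labels bounded by $N^\kappa$, and add independent Gaussian noise of standard deviation $\sigma\in[N^{-\kappa},1]$. Let

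$$\tau_\lambda=P\exp\big(-N^{1/(5d+7)}\big),\qquad 0<\tau_w\le P.$$

For large $N$, the hypotheses of Proposition 1 hold with $Q=N^{2\kappa}$. With exact output minimizations, DEC thus remains frozen for $\exp(aN^{1/(5d+7)})$ steps with high probability. No number of steps polynomial in $N$, $P$, and $\log(1/\tau_\lambda)$ secures a fixed relative improvement on the ELM.

## VI. Conclusion

Under Conditions 1–3, the initial least-squares fit gives every unit a large output weight, and the network fits the data through cancellations among the units. No unit can then move appreciably on its own. Consequently, even when a much better network exists, the convergence theorem for DEC cannot be strengthened to guarantee a fixed improvement on the ELM within a number of cycles polynomial in $N$ and $\log P$. Reordering the units or solving the subproblems globally does not change this. Nor does updating the input and output weights of a unit jointly, an extension suggested in [2].

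The result is asymptotic in fixed dimension, and we have not determined the best exponent $a$. It does not contradict the experiments of [2]. It also does not cover steps that change several hidden units at once, or partial output blocks with more than one component, both of which the general model of [2] allows.

## Appendix A

We use the Poisson inequality for a strip (see [17]). Let $u$ be subharmonic near the strip $|\operatorname{Im}s|\le b'$ and bounded above on it. For real $t_0$ and $0<r<b'$,

$$u(t_0\pm\mathrm ir)\le\int_{\mathbb R}u(t_0+t)K_r(t)\,dt+\frac r{b'}\sup u,\tag{12}$$

where

$$K_r(t)=\frac{\sin(\pi r/b')}{2b'\big(\cosh(\pi t/b')-\cos(\pi r/b')\big)}.$$

This kernel is positive, has integral $1-r/b'$, and is at most the half-plane kernel $r/(\pi(r^2+t^2))$. We also use the fact that $\log\|f\|$ is plurisubharmonic for holomorphic $f$. The arguments based on (12) follow the classical method of propagation of smallness.

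*Proof of Proposition 2:* Put $m=Nn$ and $\Lambda=Q^3$. Let $f$ be holomorphic on the tube in $\mathbb C^m$, with $\|f\|\le e^\Lambda$. The function

$$u=\max\{\log\|f\|,-\Lambda\}-\Lambda$$

is continuous and plurisubharmonic, with values in $[-2\Lambda,0]$. Since $w^0$ is uniform in a cube of side one, every real shift $x$ satisfies

$$|\mathbb Eu(w^0+x)-\mathbb Eu(w^0)|\le2\Lambda m\|x\|_\infty .\tag{13}$$

Let $0<r<b$. Write a complex vector $\zeta$ with $\|\zeta\|_\infty\le r$ as $x+\mathrm irx'$, where $x,x'$ are real, $\|x\|_\infty\le r$, and $\|x'\|_\infty\le1$. As $u\le0$, inequality (12) gives

$$u(w^0+\zeta)\le\int_{|t|\le\sqrt r}u(w^0+x+tx')K_r(t)\,dt.$$

The kernel has mass at least $1-r/b-\sqrt r$ on this interval. Taking expectations and using (13), we obtain

$$\mathbb Eu(w^0+\zeta)\le\mathbb Eu(w^0)+Cm\Lambda\sqrt r .$$

Let $U$ be the average of $u$ over the torus with center $w^0$ and all radii equal to $r$. Then $U-u(w^0)$ is nonnegative and has expectation at most $Cm\Lambda\sqrt r$. Choose $r$ to be a sufficiently small constant times $Q^{-16}$. With probability at least $1-Q^{-4}/2$, we then have $U\le u(w^0)+1/2$.

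Set $\rho=r/(8m\Lambda)\ge cQ^{-20}$. At a complex point $w$ with $\|w-w^0\|_\infty\le\rho$, the Poisson kernel of the polydisc of radius $r$ is at least

$$\Big(\frac{1-\rho/r}{1+\rho/r}\Big)^m\ge1-\frac{2m\rho}{r}.$$

Since $-2\Lambda\le u\le0$, it follows that

$$u(w)\le(1-2m\rho/r)\,U\le U+\tfrac12\le u(w^0)+1 .$$

The Schwarz lemma now gives, on the polydisc of radius $\rho$,

$$\|f(w)-f(w^0)\|\le\varepsilon\max\{\|f(w^0)\|,e^{-\Lambda}\},\qquad\varepsilon=4\|w-w^0\|_\infty/\rho .\tag{14}$$

Apply (14) to $\Delta=(\det G)^2$ and to $\Delta R$. Note that $\Delta(w^0)\ge T^{-2N}\ge T^2e^{-\Lambda}$. For $\varepsilon\le1/2$, we get $|\Delta(w)|\ge\Delta(w^0)/2$ and

$$|\Delta(w)|\,\|R(w)-R(w^0)\|\le2\varepsilon\,\Delta(w^0)\big(\|R(w^0)\|+T^{-2}\big).$$

Since $16/\rho\le Q^{21}$, this proves (5). ■

## Appendix B

Call $w^0$ *dense* if every axis-parallel subcube of $W$ of side $L^{-5}$ contains at least two of the $w_j^0$. Partition $W$ into $M=\lceil2L^5\rceil^n$ equal cubic cells, so that every such subcube contains a cell. Splitting the units into two halves shows that $w^0$ fails to be dense with probability at most

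$$2M(1-1/M)^{\lfloor N/2\rfloor}\le2Me^{-cL^2}\le1/T .$$

We first show that $AH$ is far from every matrix of rank one. Singular values $\sigma_i$ are listed in decreasing order. The upper estimate in the next proof is of the kind found in [9] and [10].

*Lemma 1:* There exists $\eta>0$, depending only on $d$, such that $\sigma_2(AH)\ge T^{3\eta}/2$ at every dense $w^0$.

*Proof:* Let $\ell=\lfloor c_1L\rfloor$, where $c_1\in(0,1)$ is chosen below, and put $m=(\ell+1)^d$. By (3), the real space $[\mathcal P_\ell]$ has dimension $m$.

Take a unit vector $e=[q]$ in this space, with $q=\sum_\beta q_\beta z^\beta$. Expansion in Chebyshev polynomials and (3) give $\sum_\beta|q_\beta|\le e^{C\ell}\sqrt Q$. Since $1=\sum_\beta q_\beta\,e^\top[z^\beta]$, some multi-index with $|\beta|\le d\ell$ satisfies

$$|e^\top[z^\beta]|\ge e^{-C\ell}/\sqrt Q .$$

Consider $f(v)=e^\top h(v)$, which is bounded by one on the tube. The expansion

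$$g(t)=\frac12+\sum_{i\ge0}\frac{2t}{t^2+(2i+1)^2\pi^2}$$

shows that the Taylor coefficient of $g$ of odd order $k$ has modulus at least $2\pi^{-k-1}$. Choose $\delta\in\{0,1\}$ so that $|\beta|+\delta$ is odd. The coefficient of $\omega^\beta\theta^\delta$ in $f$ then has modulus at least $e^{-C\ell}/\sqrt Q$.

By Cauchy's estimate on the polydisc of radius $r=b/2\le1/4$, there is a point $v^*=x+\mathrm irx'$ with

$$|f(v^*)|\ge e^{-C\ell}/\sqrt Q,\qquad\|x\|_\infty\le1/4,\qquad\|x'\|_\infty\le1,$$

where $x,x'$ are real. Apply (12) to the nonpositive function $\log|f(x+sx')|$. Since $x+tx'\in W$ for $|t|\le1/4$, we get $\log|f(v^*)|\le c\log\|f\|_W$. Hence

$$\|f\|_W\ge(e^\ell Q)^{-C}\ge T^{-1/3}$$

if $c_1$ is small enough. By (1) and density, $\|H^\top e\|\ge\max_j|f(w_j^0)|\ge T^{-1/2}$. The minimax principle yields $\sigma_m(H)\ge T^{-1/2}$.

On the other hand, each column of $H$ lies within $Ce^{-c\ell}$ of $[\mathcal P_{\ell-2}]$, which has dimension at most $m-2$. Thus

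$$\sigma_{m-1}(H)\le C\sqrt N e^{-c\ell}\le T^{-3\eta}$$

for a suitable $\eta>0$. We have found two singular values $\sigma$ of $H$ in $[T^{-1/2},T^{-3\eta}]$. The corresponding singular values of $AH$ are $\sigma/(\sigma^2+\mu)\ge1/(2\sigma)\ge T^{3\eta}/2$. ■

*Lemma 2:* Let $u$ be $\pi$-periodic and subharmonic near the strip $|\operatorname{Im}s|\le b/2$. Let $\bar u$ be its mean over a real period, and let $s_0$ be real.

1. If $u\le0$ on the strip, then $u(s_0)\le c\bar u$.
2. If $0\le u\le1$ on the strip, then $u(s_0)\le C\bar u^{1/3}$.

*Proof:* Put $b'=b/2$. In both cases, we bound $u(s_0)$ by the mean of $u$ on a circle centered at $s_0$.

For 1), take radius $b'/2$. On two thirds of the circle, $b'/4\le|\operatorname{Im}s|\le b'/2$. At these heights, $K_r\ge c$ on $[-\pi/2,\pi/2]$, so (12) gives $u\le c\bar u$. On the rest of the circle, $u\le0$.

For 2), take radius $\varepsilon b'$ with $0<\varepsilon<1$. Outside a fraction at most $\varepsilon$ of the circle, $\varepsilon^2b'\le|\operatorname{Im}s|\le\varepsilon b'$. Since $\sum_{k\in\mathbb Z}K_r(t+k\pi)\le C/r$, inequality (12) gives $u\le C\bar u\varepsilon^{-2}+\varepsilon$ there. Therefore

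$$u(s_0)\le C\bar u\varepsilon^{-2}+2\varepsilon .$$

Let $\varepsilon$ tend to $\bar u^{1/3}$. ■

We can now show that a single small column of $AH$ would force the whole matrix to be close to rank one.

*Proof of Proposition 3:* With probability at least $1-1/T-NQ^{-4}\ge1-2Q^{-3}$, the point $w^0$ is dense and (5) holds for all the $\alpha_j$. Assume this event. Suppose that $\|\alpha_j(w^0)\|<T^\gamma$ for some $j$, where $\gamma<1/4$ is chosen below.

With $A$ and $\alpha_j$ held at their values at $w^0$, define

$$f(v)=h(v)^\top\alpha_j,\qquad\Phi(v)=f(v)\,Ah(v).$$

On the tube, $|f|\le T^\gamma$, and the first partial derivatives of $\Phi$ have norm at most $2T^{1+\gamma}$. Moreover,

$$f(w_j^0)=h(w_j^0)^\top Ah(w_j^0)\ge c/(N+1)\ge T^{-\gamma}.\tag{15}$$

For $i\ne j$, differentiate the identity

$$\alpha_j(w)=\Big(\mu I+\sum_l h(w_l)h(w_l)^\top\Big)^{-1}h(w_j)$$

with respect to the $k$th coordinate of $w_i$. At $w^0$, the result is $-\partial_k\Phi(w_i^0)$. Hence (5) gives

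$$\|\partial_k\Phi(w_i^0)\|\le2Q^{21}T^\gamma\qquad(i\ne j).$$

The points $w_i^0$ with $i\ne j$ still meet every subcube of side $L^{-5}$. By (1), we have $\|\partial_k\Phi\|_W\le CQ^{21}T^\gamma$, and so $\|\Phi(v)-\Phi(0)\|\le T^{2\gamma}$ on $W$.

Let $\Pi$ be the orthogonal projector onto the complement of the span of $\Phi(0)$, and put $\Psi(v)=\Pi Ah(v)$. Then $\|\Psi\|\le T$ on the tube, and

$$|f(v)|\,\|\Psi(v)\|\le T^{2\gamma}\qquad(v\in W).\tag{16}$$

It remains to remove the factor $f$ from (16). Fix $v_0\in W$ and let

$$v(s)=v_0+(w_j^0-v_0)\sin^2s .$$

This map is $\pi$-periodic. It sends the real axis into $W$ and the strip $|\operatorname{Im}s|\le b/2$ into the tube. Define the subharmonic functions

$$u_1(s)=L^{-1}\log|f(v(s))|-\gamma,\qquad u_2(s)=\max\{0,L^{-1}\log\|\Psi(v(s))\|\}.$$

On the strip, $u_1\le0$ and $0\le u_2\le1$. By (15), $u_1(\pi/2)\ge-2\gamma$, so the first part of Lemma 2 gives $\bar u_1\ge-C\gamma$. On the real axis, (16) gives $u_2\le\gamma-u_1$. Therefore $\bar u_2\le C\gamma$, and the second part of Lemma 2 yields $u_2(0)\le C\gamma^{1/3}$.

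The last constant does not depend on $\gamma$. Choose $\gamma$ so that $C\gamma^{1/3}\le\eta$. Since $v_0$ was arbitrary, $\|\Psi\|_W\le T^\eta$, and hence $\|\Pi AH\|\le\sqrt N\,T^\eta$. As $(I-\Pi)AH$ has rank at most one, we conclude that

$$\sigma_2(AH)\le\sqrt N\,T^\eta<T^{3\eta}/2 .$$

This contradicts Lemma 1. ■

## Appendix C

*Proof of Proposition 4:* Put $\delta=\sqrt Q\,\varepsilon$. Fix a nondegenerate simplex in the interior of $Z$, depending only on $d$. By Condition 2, we can choose inputs $z_1,\dots,z_n$ within $L^{-5}$ of its vertices, and $z_0$ within $L^{-5}$ of its barycenter (in the maximum norm), such that

$$|g(t_i)-s\,g(t_i')|\le\delta,\qquad t_i=\omega^\top z_i-\theta,\quad t_i'=\omega'^\top z_i-\theta' .$$

For large $L$, we have $z_0=\sum_{i=1}^n\beta_iz_i$ with $\sum\beta_i=1$ and $\beta_i\ge1/(2n)$. The matrix with rows $(-1,z_i^\top)$, $1\le i\le n$, has an inverse of norm at most $C$. In particular, the range of $t_1,\dots,t_n$ has length at least $cQ^{-4}$.

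Since $|t_i|\le n$ and $\delta$ is small, we have $s>0$ and $s\,g(t_i')=g(\tilde t_i)$ for some $\tilde t_i$ with $|\tilde t_i-t_i|\le C\delta$. Set $r_i=e^{-\tilde t_i}$ and $\kappa=1-1/s<1$. Then

$$e^{-t_i'}=s(r_i+\kappa).\tag{17}$$

In particular, $r_i+\kappa>0$. For $x$ between $0$ and $\kappa$, define

$$\Gamma(x)=\prod_{i=1}^n(r_i+x)^{\beta_i}.$$

The relations $t_0'=\sum\beta_it_i'$ and $t_0=\sum\beta_it_i$ give, respectively,

$$\Gamma(\kappa)=r_0+\kappa,\qquad|\Gamma(0)-r_0|\le C\delta .\tag{18}$$

Put $\xi_i=\log\Gamma(x)-\log(r_i+x)$, so that $\sum\beta_i\xi_i=0$. The numbers $r_i+x$ lie in $(0,C]$, and their range has length at least $cQ^{-4}$. Hence $\max_i|\xi_i|\ge cQ^{-4}$. Using $e^\xi-1-\xi\ge\min\{\xi^2,1\}/3$, we obtain

$$\Gamma'(x)-1=\sum_{i=1}^n\beta_i\big(e^{\xi_i}-1-\xi_i\big)\ge cQ^{-8}.$$

Integrating between $0$ and $\kappa$ and using (18) yields $|\kappa|\le CQ^8\delta\le CQ^{-3/2}$.

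It follows that $|s-1|\le CQ^8\delta$. Since $r_i\ge c$, equation (17) also gives $|t_i'-t_i|\le CQ^8\delta$. Inverting the matrix of the vertices, we conclude that

$$\|v'-v\|_\infty+|s-1|\le CQ^{17/2}\varepsilon\le Q^{10}\varepsilon .$$

■
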